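# DISTRIBUTION SENSITIVITY WITHOUT GROWTH CONDITIONS FOR RECOURSE PROBLEMS WITH CONSTRAINTS OF FINITE TYPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For stochastic programs with fixed complete linear recourse and random right-hand side we prove Lipschitz estimates that need no second order or growth condition. Under linear constraints, the solution set is globally Lipschitz in the ∞-Wasserstein distance and the multiplier set is globally Lipschitz in the subgradient distance, wherever these sets are nonempty. The constant is explicit and independent of the distributions.

Both estimates extend, at a nominal distribution, to differentiable convex constraints of "finite type", such as quadratic, separable and log-sum-exp constraints. The extension assumes a bounded solution set, a Slater point, and strict complementarity for the nonlinear constraints. The multiplier estimate is then one-sided and requires Lipschitz gradients.

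## 1. INTRODUCTION

The object of this paper is the two-stage program

$$P(\mu):\quad \text{minimize } Z_\mu(x)=c\cdot x+\int\Phi(t-Tx)\,\mu(dt)\quad\text{subject to } Ax\le b,\ \ g_i(x)\le 0,\ i=1,\dots,s,$$

where $x\in R^n$ and

$$(1.1)\qquad \Phi(t)=\min\{q\cdot\zeta \mid W\zeta=t,\ \zeta\ge 0\}.$$

The $g_i$ are finite convex functions on $R^n$, and a linear equation is entered as two rows of $A$. Throughout, $\Phi$ is finite on $R^m$ and all distributions have finite mean.

We write $S(\mu)$ for the set of optimal solutions. The multiplier set $\Lambda(\mu)$ consists of those $\lambda=(u,v)\ge0$ for which the infimum of $Z_\mu(x)+u\cdot g(x)+v\cdot(Ax-b)$ over $R^n$ is finite and equals the optimal value. Norms without a subscript are Euclidean, and Haus is the Hausdorff distance.

Wang [1, Theorem 5.6] proved that the solution and the multipliers are Lipschitz at a nominal value of a parameter of $\mu$. He assumed that $\nabla_xZ$ is Lipschitz in $x$ and in the parameter, that the constraints are $C^2$ with independent active gradients, that strict complementarity holds, and that a second order sufficient condition holds. Our aim is to remove the second order condition, and with it the uniqueness of the solution and the independence of the gradients.

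Two distances are used. The ∞-Wasserstein distance is

$$(1.2)\qquad d_\infty(\mu,\nu)=\min\{\varepsilon\in[0,\infty] \mid \text{there are } \xi\sim\mu,\ \eta\sim\nu \text{ with } |\xi-\eta|\le\varepsilon \text{ a.s.}\}.$$

The subgradient distance of [2], written in the variable $x$ on an open convex set $U$, is

$$(1.3)\qquad \Delta_U(\mu,\nu)=\text{the Lipschitz constant of } Z_\mu-Z_\nu \text{ on } U,\qquad \Delta=\Delta_{R^n}.$$

Wang's first hypothesis bounds $\Delta_U$ by a multiple of the change in the parameter.

Section 2 establishes an exchange inequality between $Z_\mu$ and $Z_\nu$. For linear constraints it gives, whenever the sets are nonempty,

$$\operatorname{Haus}(S(\mu),S(\nu))\le\kappa_0\,d_\infty(\mu,\nu),\qquad \operatorname{Haus}(\Lambda(\mu),\Lambda(\nu))\le\kappa_0\,\Delta(\mu,\nu),$$

with $\kappa_0$ determined by $W,q,T,A$ alone (Sections 3 and 4). The main result, Theorem 5.1, treats nonlinear constraints of finite type under the hypotheses listed in the abstract. Theorem 5.8 replaces finite type by quadratic growth and Lipschitz constraint gradients, and contains Wang's estimate at the nominal parameter. Section 6 gives examples.

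There are two limitations. With nonlinear constraints we compare $\nu$ only with the nominal $\mu$. Also, $d_\infty$ is a strong distance: it is infinite between normal laws with different covariances. Example (4) shows that the estimate for solutions fails for $\Delta$ and for the Wasserstein distances of finite order.

The earlier rates for exact solutions rest on a conditioning hypothesis. Römisch and Schultz assume a strongly convex expected recourse function. They obtain Hölder continuity in a Wasserstein distance [3] and, for linear-quadratic first stages, Lipschitz continuity in the subgradient distance [2]. Shapiro [4] obtains an upper Lipschitz bound from quadratic growth. Liu, Römisch and Xu [5] treat stochastic generalized equations under metric regularity. Without such hypotheses there are Lipschitz bounds for approximate solutions, which deteriorate as the tolerance tends to zero [6], and qualitative convergence theorems such as [7].

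For a fixed finite number of scenarios, linear programming theory [8] gives a Lipschitz constant in terms of the whole extensive form. The closest precursor of Theorem 3.1 that we know is the proximity theorem of Cslovjecsek et al. [9] for stochastic integer programs, whose bound is independent of the number of scenarios. The device of splitting the difference of two solutions into sign-compatible parts and exchanging them comes from Granot and Veinott [10], Cook et al. [11], and Hochbaum and Shanthikumar [12]. Here the splitting is done in the first-stage space, with a margin that absorbs the displacements of all scenarios at once.

## 2. EXCHANGE PROPERTIES OF THE OBJECTIVE

**2.1 Definition.** *Let $\mathcal A$ be a finite set of vectors. Two vectors $z',z''$* conform *with respect to $\mathcal A$ if $(a\cdot z')(a\cdot z'')\ge0$ for all $a\in\mathcal A$. A convex function $h$ is of* type $\mathcal A$ *on a convex set $U$ if*

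$$(2.2)\qquad h(x+z')+h(x+z'')\le h(x)+h(x+z'+z'')$$

*whenever $z',z''$ conform and the four points lie in $U$. It is of* finite type *if this holds for some finite $\mathcal A$.*

Enlarging $\mathcal A$ preserves the property. Finite type is therefore preserved by nonnegative combinations and by adding affine functions. It is also preserved by an affine substitution $x\mapsto Gx+x_0$, which replaces $\mathcal A$ by $G^\top\mathcal A$.

**2.3 Proposition.** *The following are of finite type:*

(i) *finite sums of convex functions of one linear form each, in particular convex quadratic and separable convex functions;*

(ii) *the function $\log\sum_k e^{x_k}$;*

(iii) *on a bounded convex set $U$, any function that is $C^2$ with positive definite Hessian on a neighborhood of $\overline U$.*

*Proof.* A convex function of $a\cdot x$ is of type $\{a\}$, which gives (i).

For a $C^2$ function, the right side of (2.2) minus the left side is an average of $z'\cdot\nabla^2h\,z''$ over the parallelogram. So it suffices that every Hessian be a nonnegative combination of the matrices $aa^\top$, $a\in\mathcal A$. In (ii) this holds with $\mathcal A$ the set of differences of coordinate vectors. In (iii) we use an observation going back to [13]. Cover the compact set of Hessians by finitely many simplices with positive definite vertices, and write each vertex as a sum of matrices $aa^\top$. □

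By duality, $\Phi(t)=\max\{p\cdot t\mid p\in D\}$, where $D=\{p\mid W^\top p\le q\}$ is a nonempty polytope. Let $E$ contain one unit vector for each edge direction of $D$.

**2.4 Proposition.** *$\Phi$ is of type $E$ on $R^m$.*

*Proof.* Let $H$ be the union of the hyperplanes $(p-p')^\perp$ over pairs of distinct vertices of $D$. For $t\notin H$ there is a unique maximizing vertex $p(t)=\nabla\Phi(t)$. Let $z',z''$ conform with respect to $E$, and let $t,\,t+z''\notin H$.

The segment from $t$ to $t+z''$ meets $H$ in finitely many points, and $p(\cdot)$ is constant between them. At one such point let $F$ be the maximizing face, and let $p^-,p^+\in F$ be the values of $p(\cdot)$ just before and just after it. Then $p^-$ is the unique minimizer of $p\cdot z''$ on $F$. Every edge of $F$ leaving $p^-$ thus has a direction $e$ with $e\cdot z''>0$, and hence $e\cdot z'\ge0$. Since $p^+-p^-$ is a nonnegative combination of these directions, $(p^+-p^-)\cdot z'\ge0$. Summing along the segment gives

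$$p(t+z'')\cdot z'\ge p(t)\cdot z'.$$

The same holds with $t+\theta z'$ in place of $t$, for all but finitely many $\theta\in[0,1]$. Integration in $\theta$ gives (2.2) at $t$, and continuity extends it to all $t$. □

Our Lipschitz constants are the numbers

$$(2.5)\qquad \kappa(\mathcal A)=\max_{\mathcal B}\ \max\{\,|w| \mid w\in\operatorname{span}\mathcal A,\ |a\cdot w|\le1 \text{ for all } a\in\mathcal B\},$$

where $\mathcal B$ runs over the bases of $\operatorname{span}\mathcal A$ contained in $\mathcal A$.

**2.6 Lemma.** *For $\varepsilon\ge0$, every $z\in R^n$ can be written $z=z'+w$ with $|w|\le\kappa(\mathcal A)\varepsilon$, so that for all $a\in\mathcal A$*

$$a\cdot z'>0\ \Rightarrow\ a\cdot w\ge\varepsilon,\qquad\quad a\cdot z'<0\ \Rightarrow\ a\cdot w\le-\varepsilon .$$

*Proof.* Replacing $a$ by $-a$ changes neither $\kappa$ nor the assertion, so assume $a\cdot z\ge0$ for all $a$. Put $V=\operatorname{span}\mathcal A$ and

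$$Y=\{w\in V\mid a\cdot w\ge\min(\varepsilon,a\cdot z)\text{ for all }a\in\mathcal A\}.$$

This polyhedron contains no line, and it contains the orthogonal projection $z_V$ of $z$ on $V$. Hence $z_V=w+k$, where $w$ is a convex combination of vertices of $Y$ and $a\cdot k\ge0$ for all $a$. At each vertex the constraints belonging to some basis $\mathcal B$ hold with equality, so $|w|\le\kappa(\mathcal A)\varepsilon$.

Put $z'=z-w$. Then $a\cdot z'=a\cdot k\ge0$. If $a\cdot z'>0$, then $a\cdot z>a\cdot w\ge\min(\varepsilon,a\cdot z)$. The minimum must then equal $\varepsilon$, and $a\cdot w\ge\varepsilon$. □

**2.7 Exchange Theorem.** *Let $\mathcal A$ contain the rows of a matrix $B$ and the vectors $T^\top e$, $e\in E$. Suppose that*

$$Bx\le\beta,\qquad By\le\beta',\qquad \max\{|\beta-\beta'|_\infty,\ d_\infty(\mu,\nu)\}\le\varepsilon<\infty .$$

*Then there is $w$ with $|w|\le\kappa(\mathcal A)\varepsilon$ such that $x'=x+w$ and $y'=y-w$ satisfy*

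$$(2.8)\qquad Bx'\le\beta',\qquad By'\le\beta,$$

$$(2.9)\qquad Z_\nu(x')+Z_\mu(y')\le Z_\mu(x)+Z_\nu(y),$$

$$(2.10)\qquad h(x')+h(y')\le h(x)+h(y),$$

*the last for every $h$ of type $\mathcal A$ on a convex set containing the four points.*

*Proof.* Split $y-x=z'+w$ by Lemma 2.6, so that $y'=x+z'$ and $x'=y-z'$. The vectors $z'$ and $w$ conform, which gives (2.10).

Let $a$ be row $j$ of $B$. If $a\cdot z'\le0$, then $a\cdot y'\le a\cdot x\le\beta_j$. If $a\cdot z'>0$, then $a\cdot y'=a\cdot y-a\cdot w\le\beta_j'-\varepsilon\le\beta_j$. Similarly, $a\cdot x'\le a\cdot y\le\beta'_j$ if $a\cdot z'\ge0$, and $a\cdot x'\le\beta_j-\varepsilon\le\beta'_j$ otherwise. This proves (2.8).

Take $\xi\sim\mu$ and $\eta\sim\nu$ with $|\xi-\eta|\le\varepsilon$, and put

$$t=\xi-Tx,\qquad t'=-Tz',\qquad t''=\eta-\xi-Tw .$$

For $e\in E$ and $a=T^\top e$, Lemma 2.6 gives

$$(e\cdot t')(e\cdot t'')=(a\cdot z')\,\big(a\cdot w-e\cdot(\eta-\xi)\big)\ge0 .$$

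Proposition 2.4 at the point $t$ now yields

$$\Phi(\xi-Ty')+\Phi(\eta-Tx')\le\Phi(\xi-Tx)+\Phi(\eta-Ty).$$

Take expectations and use $x'+y'=x+y$ to get (2.9). □

We close the section by relating our distances to the Prokhorov distance $d_P$. By Strassen's theorem [14], the next proposition applies with $\varepsilon=\delta=d_P(\mu,\nu)$. Part (ii) is in the spirit of [1, Theorem 2.11] and of the estimates in [2]. Put $K=\|T\|\operatorname{diam}D$.

**2.11 Proposition.** *Let $\xi\sim\mu$ and $\eta\sim\nu$ satisfy $\operatorname{Prob}(|\xi-\eta|>\varepsilon)\le\delta$.*

(i) *There is $\nu'$ with $d_\infty(\mu,\nu')\le\varepsilon$ and $\Delta(\nu',\nu)\le K\delta$.*

(ii) *If each $e\cdot\xi$, $e\in E$, has a density bounded by $M$, then $\Delta(\mu,\nu)\le K(\delta+2M|E|\varepsilon)$, and $Z_\mu$ has a Lipschitz gradient.*

*Proof.* The directional derivatives satisfy

$$Z_\mu'(x;h)-Z_\nu'(x;h)=\mathbb E\big[\Phi'(\xi-Tx;-Th)-\Phi'(\eta-Tx;-Th)\big].$$

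The integrand is at most $K|h|$ in absolute value and vanishes when $\xi=\eta$. For (i), apply this to the pair $(\eta',\eta)$, where $\eta'=\eta$ if $|\xi-\eta|\le\varepsilon$ and $\eta'=\xi$ otherwise. Let $\nu'$ be the law of $\eta'$.

For (ii), suppose that $|\xi-\eta|\le\varepsilon<|e\cdot(\xi-Tx)|$ for all $e\in E$. Along the segment from $\xi-Tx$ to $\eta-Tx$ the maximizing face of $D$ contains no edge. It is therefore one fixed vertex, and the integrand vanishes. The complementary event has probability at most $\delta+2M|E|\varepsilon$.

Finally, $Z_\mu$ is differentiable because $\xi-Tx$ almost surely avoids the hyperplanes $e^\perp$. The bound just proved, with $\eta=\xi-Th$, gives $|\nabla Z_\mu(x+h)-\nabla Z_\mu(x)|\le2KM|E|\,|Th|$. □

## 3. STABILITY OF THE SOLUTION SET

In Theorems 3.1 and 4.1 the constraints are linear ($s=0$). Let $\mathcal A_0$ consist of the rows of $A$ and the vectors $T^\top e$, $e\in E$, and put $\kappa_0=\kappa(\mathcal A_0)$. We display the dependence on $b$.

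**3.1 Theorem.** *Let $s=0$. Suppose that $S(\mu,b)\neq\emptyset$, that $Ax\le b'$ is solvable, and that $d_\infty(\mu,\nu)<\infty$. Then $S(\nu,b')\ne\emptyset$ and*

$$\operatorname{Haus}\big(S(\mu,b),S(\nu,b')\big)\le\kappa_0\max\{d_\infty(\mu,\nu),\,|b-b'|_\infty\}.$$

*For any given $W,q,T,A$, no smaller constant is valid for all $c,b,b',\mu,\nu$.*

*Proof.* Let $\varepsilon$ be the maximum on the right, and fix $x\in S(\mu,b)$. For any $y$ with $Ay\le b'$, apply Theorem 2.7. Since $Z_\mu(y')\ge Z_\mu(x)$, we obtain

$$Ax'\le b',\qquad |x'-x|\le\kappa_0\varepsilon,\qquad Z_\nu(x')\le Z_\nu(y).$$

So the infimum of the perturbed problem is unchanged by restriction to the closed ball of radius $\kappa_0\varepsilon$ about $x$, and it is attained there. Interchanging the two problems completes the estimate.

For sharpness, let a basis $\mathcal B$ and a vector $\bar w$ attain (2.5). List the members of $\mathcal B$, once each, as rows $A_j$, $j\in J$, and vectors $T^\top e$, $e\in E'$. For $e\in E'$ choose $t_e$ whose maximizing face is an edge of direction $e$. Near $t_e$, the function $\Phi$ is a linear function plus a positive multiple of $|e\cdot(t-t_e)|$. Choose also a point $t_0$ near which $\Phi$ is linear.

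Let $\mu$ be uniform on these points, and obtain $\nu$ by moving each $t_e$ to $t_e+\varepsilon(e\cdot T\bar w)e$. Put $b_j=0$ and $b_j'=\varepsilon A_j\cdot\bar w$ for $j\in J$, and $b_j=b_j'=1$ otherwise. Both perturbations have size at most $\varepsilon$. For a suitable $c$, small $\varepsilon\ge0$ and $x$ near $0$,

$$Z_\nu(x)=\text{const}+\sum_{e\in E'}\ell_e\,|e\cdot T(x-\varepsilon\bar w)|-\sum_{j\in J}A_j\cdot x,\qquad \ell_e>0 .$$

Thus $0\in S(\mu,b)$, while near $0$ the set $S(\nu,b')$ coincides with $\varepsilon\bar w+\mathcal A_0^\perp$. Its distance from $0$ is $\kappa_0\varepsilon$. □

For a general convex feasible set, the theorem reduces perturbations in $d_\infty$ to translations.

**3.2 Corollary.** *If $y$ minimizes $Z_\nu$ on a closed convex set $X$ and $d_\infty(\mu,\nu)<\infty$, then $y$ minimizes $Z_\mu(\cdot-w)$ on $X$ for some $w$ with $|w|\le\kappa(T^\top E)\,d_\infty(\mu,\nu)$.*

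*Proof.* Choose $p\in\partial Z_\nu(y)$ with $-p$ normal to $X$ at $y$. Theorem 3.1, with cost $c-p$ and no constraints, gives such a $w$ with $p\in\partial Z_\mu(y-w)$. □

## 4. THE INFIMA FUNCTION AND ITS SUBGRADIENTS

We use three facts from [15].

- A convex program with finite-valued data and finite optimal value has a multiplier if some feasible point satisfies the nonaffine constraints strictly (Theorem 28.2).
- The multipliers are the negatives of the subgradients of the optimal value as a function of the right-hand side (Theorem 29.1).
- The subdifferential of the sum of a proper convex function and a finite convex function is the sum of their subdifferentials (Theorem 23.8).

Put $\varphi_\mu(b)=\inf\{Z_\mu(x)\mid Ax\le b\}$.

**4.1 Theorem.** *Let $s=0$, and let $\varphi_\mu(b)$ and $\varphi_\nu(b)$ be finite. Then, in the $\ell_1$ norm and hence in the Euclidean norm,*

$$\operatorname{Haus}(\Lambda(\mu),\Lambda(\nu))\le\kappa_0\,\Delta(\mu,\nu).$$

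*If $\mu$ satisfies the density bound of Proposition 2.11(ii), the right side is at most $\kappa_0K(1+2M|E|)\,d_P(\mu,\nu)$.*

*Proof.* Write $\Delta=\Delta(\mu,\nu)$. Let $v\in\Lambda(\mu)$, $Ax\le b$ and $Ay\le b'$. Apply Theorem 2.7 with both distributions equal to $\mu$, so that $|w|\le\kappa_0|b'-b|_\infty$. Then

$$Z_\nu(y)-Z_\nu(y')\ge Z_\mu(y)-Z_\mu(y')-\Delta|w|\ge Z_\mu(x')-Z_\mu(x)-\Delta|w| .$$

By (2.8), $Z_\nu(y')\ge\varphi_\nu(b)$ and $Z_\mu(x')\ge\varphi_\mu(b)-v\cdot(b'-b)$. Let $Z_\mu(x)$ tend to $\varphi_\mu(b)$ and take the infimum over $y$. This gives

$$\varphi_\nu(b')+\kappa_0\Delta\,|b'-b|_\infty\ge\varphi_\nu(b)-v\cdot(b'-b),$$

which also holds trivially when $Ay\le b'$ has no solution.

Thus $\varphi_\nu$ is proper, and $-v$ is a subgradient at $b$ of the left side. By the sum rule, $-v$ lies within $\ell_1$-distance $\kappa_0\Delta$ of $\partial\varphi_\nu(b)=-\Lambda(\nu)$. Now interchange $\mu$ and $\nu$. The last assertion follows from Proposition 2.11(ii). □

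*Remark.* By (2.10), the estimates of Theorems 3.1 and 4.1 persist, with $\mathcal A_0$ enlarged, when a first-stage cost of finite type on $R^n$ is added to the objective. This includes the convex quadratic costs of [2].

## 5. LIPSCHITZ CONTINUITY OF OPTIMAL SOLUTIONS AND MULTIPLIERS UNDER NONLINEAR CONSTRAINTS

We return to arbitrary $s$ and fix the nominal distribution $\mu$.

**5.1 Theorem.** *Assume*

(a) *$S(\mu)$ is nonempty and bounded, and some $\hat x$ satisfies $A\hat x\le b$ and $g_i(\hat x)<0$ for all $i$;*

(b) *for each $i$, either $g_i<0$ on $S(\mu)$, or $u_i>0$ for every $(u,v)\in\Lambda(\mu)$; let $I$ be the set of indices of the second kind;*

(c) *the $g_i$, $i\in I$, are continuously differentiable and of finite type on a bounded open convex set $U\supset S(\mu)$.*

*Fix $x^0\in S(\mu)$. Let $\mathcal A$ be a finite set that contains $\mathcal A_0$ and the gradients $\nabla g_i(x^0)$, $i\in I$, and for which these $g_i$ are of type $\mathcal A$ on $U$. Then*

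(i) *for all $\nu$ with $d_\infty(\mu,\nu)$ sufficiently small, $S(\nu)\ne\emptyset$ and*

$$\operatorname{Haus}(S(\mu),S(\nu))\le\kappa(\mathcal A)\,d_\infty(\mu,\nu);$$

(ii) *if $Z_\mu$ and the $g_i$, $i\in I$, have Lipschitz gradients on $U$, there is $L$ such that for all $\nu$ with $\Delta_U(\mu,\nu)$ sufficiently small, $\Lambda(\nu)\neq\emptyset$ and*

$$\operatorname{dist}(\lambda',\Lambda(\mu))\le L\,\Delta_U(\mu,\nu)\qquad\text{for all }\lambda'\in\Lambda(\nu).$$

Part (i) requires no smoothness of $Z_\mu$, and neither part requires strict complementarity for the linear constraints. If $\mu$ satisfies the density bound of Proposition 2.11(ii), the hypothesis on $Z_\mu$ in (ii) holds and $\Delta_U$ can be replaced by $d_P$. The perturbed distribution may be discrete.

The following preparations use only (a), (b) and the differentiability in (c). Shrink $U$ so that $g_i<0$ on $U$ for $i\notin I$, and move $\hat x$ towards $x^0$ so that $\hat x\in U$. Write $\varphi=Z_\mu(x^0)$. Let $\omega(\nu)$ be the oscillation of $Z_\nu-Z_\mu$ on $U$. It is at most a constant times $d_\infty(\mu,\nu)$, and at most $\Delta_U(\mu,\nu)\operatorname{diam}U$.

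**5.2 Lemma.** *There are $0<\gamma_1\le\gamma_2$ such that, when $\omega(\nu)$ is small, $S(\nu)$ and $\Lambda(\nu)$ are nonempty and every $(u',v')\in\Lambda(\nu)$ satisfies*

$$\gamma_1\le u_i'\le\gamma_2\quad(i\in I),\qquad u_i'=0\quad(i\notin I).$$

*Moreover $\sup_{y\in S(\nu)}\operatorname{dist}(y,S(\mu))\to0$ as $\omega(\nu)\to0$.*

*Proof.* Let $\omega(\nu_k)\to0$. After adding constants, the objectives $Z_k$ converge to $Z_\mu$ uniformly on $U$.

Take $\rho>0$ so small that the closed $\rho$-neighborhood of $S(\mu)$ lies in $U$. The feasible points at distance exactly $\rho$ from $S(\mu)$ form a compact set on which $Z_\mu>\varphi$. For large $k$ we have $Z_k>Z_k(x^0)$ on this set, and by convexity also at every feasible point farther away. So $S(\nu_k)$ is nonempty and lies within $\rho$ of $S(\mu)$. Multipliers $(u^k,v^k)$ exist by (a), and $u^k_i=0$ for $i\notin I$ by complementarity.

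For $y_k\in S(\nu_k)$ we have $Z_k(y_k)\to\varphi$ and

$$Z_k(x)+u^k\cdot g(x)\ge Z_k(y_k)\qquad\text{whenever } Ax\le b .$$

Taking $x=\hat x$ shows that $(u^k)$ is bounded. A cluster point $\bar u$ satisfies $Z_\mu+\bar u\cdot g\ge\varphi$ on $U\cap\{Ax\le b\}$, necessarily with equality at $x^0$. Thus $x^0$ minimizes this convex function on $\{Ax\le b\}$. A multiplier $\bar v$ for that linearly constrained problem gives $(\bar u,\bar v)\in\Lambda(\mu)$, so $\bar u_i>0$ for $i\in I$. Since the sequences were arbitrary, the uniform bounds follow. □

Next we linearize the constraints in $I$. Put

$$a_i=\nabla g_i(x^0),\qquad r_i(x)=g_i(x)-a_i\cdot(x-x^0)\ge0 .$$

Since $g_i$ vanishes on the convex set $S(\mu)$, we have $a_i\cdot(x-x^0)=0$ there. Hence $r_i=0$ on $S(\mu)$. Because $r_i\ge0$, also $\nabla r_i=0$ on $S(\mu)$.

Write $Bx\le\beta$ for the system $Ax\le b$, $a_i\cdot x\le a_i\cdot x^0$ $(i\in I)$. Regard $r(x)$ as a vector indexed by the rows of $B$, with zeros in the rows of $A$. Then

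$$(5.3)\qquad x\in U\text{ is feasible if and only if } Bx\le\beta-r(x).$$

By Lemma 5.2, multipliers can also be indexed by the rows of $B$. For $\lambda\in\Lambda(\mu)$, the point $x^0$ minimizes $Z_\mu(z)+\lambda\cdot(Bz-\beta+r(z))$, with value $\varphi$. Dropping $r$ changes neither the value nor the directional derivatives at $x^0$, so

$$(5.4)\qquad Z_\mu(z)+\lambda\cdot(Bz-\beta)\ge\varphi\qquad\text{for all } z .$$

For $y\in S(\nu)$ and $\lambda'\in\Lambda(\nu)$, the definition of a multiplier gives

$$(5.5)\qquad Z_\nu(z)+\lambda'\cdot\big(Bz-\beta+r(z)\big)\ge Z_\nu(y)\qquad\text{for all } z .$$

Below, $C$ denotes constants independent of $\nu$, $y$ and $\lambda'$.

*Proof of Theorem 5.1(i).* Take any $x\in S(\mu)$, $y\in S(\nu)$ and $\lambda'\in\Lambda(\nu)$. Apply Theorem 2.7 with

$$\beta'=\beta-r(y),\qquad \varepsilon=\max\{d_\infty(\mu,\nu),\,|r(y)|_\infty\}.$$

By Lemma 5.2, $y$ is uniformly close to $S(\mu)$ when $d_\infty(\mu,\nu)$ is small. Then $r(y)$, $\nabla r_i(y)$ and $w$ are uniformly small, and $x',y'\in U$.

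By (2.8) and (5.5), $Z_\nu(x')\ge Z_\nu(y)+\lambda'\cdot(r(y)-r(x'))$. With (2.9) this gives

$$(5.6)\qquad Z_\mu(y')-\varphi+\lambda'\cdot\big(r(y)-r(x')\big)\le0 .$$

Each $r_i$ is of type $\mathcal A$ and $r(x)=0$, so (2.10) gives $r(x')+r(y')\le r(y)$. Consequently

$$\big(Z_\mu(y')-\varphi\big)+\lambda'\cdot r(y')\le0 .$$

The first term is nonnegative by (5.4) and $By'\le\beta$. The second is also nonnegative, so both vanish. By Lemma 5.2, $r(y')=0$, and (5.3) shows that $y'\in S(\mu)$.

Moreover $Bx'\le\beta-r(y)\le\beta-r(x')$, so $x'$ is feasible. Inequality (2.9) now reads $Z_\nu(x')\le Z_\nu(y)$, so $x'\in S(\nu)$.

It remains to identify $\varepsilon$. By convexity and $r_i(y')=0$,

$$r_i(y)\le\nabla r_i(y)\cdot w\le\kappa(\mathcal A)\,|\nabla r_i(y)|\,\varepsilon\le\varepsilon/2$$

once $d_\infty(\mu,\nu)$ is small. Hence $\varepsilon=d_\infty(\mu,\nu)$. Since $|x'-x|=|y'-y|\le\kappa(\mathcal A)\varepsilon$ and $x,y$ were arbitrary, (i) follows. □

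*Proof of Theorem 5.1(ii).* Here $y$ need not be within $O(\Delta_U)$ of $S(\mu)$, so we cannot simply compare gradients. Instead we use the exchange to carry the multiplier inequality from $y$ to $x^0$.

Let $\delta>0$ be small with $\delta\ge\Delta_U(\mu,\nu)$, and take $y\in S(\nu)$ and $\lambda'\in\Lambda(\nu)$. For a fixed $\lambda^0\in\Lambda(\mu)$, (5.3) and (5.4) give

$$\lambda^0\cdot r(y)\le Z_\mu(y)-Z_\mu(x^0)\le Z_\nu(y)-Z_\nu(x^0)+\delta|y-x^0|\le\delta\operatorname{diam}U .$$

By (b), $|r(y)|\le C_1\delta$ for a constant $C_1>0$.

Put $p=\nabla Z_\mu(x^0)$. The Kuhn–Tucker conditions say that

$$\Lambda(\mu)=\{\lambda\ge0\mid p+B^\top\lambda=0,\ \ \lambda\cdot(\beta-Bx^0)=0\}.$$

Hoffman's theorem [16] bounds the distance to a nonempty polyhedron by a constant times the residual of its defining system. So for the point $\lambda\in\Lambda(\mu)$ nearest to $\lambda'$ and a constant $C_2>0$,

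$$(5.7)\qquad |\lambda-\lambda'|\le C_2\,\mathcal R,\qquad \mathcal R=|p+B^\top\lambda'|+\lambda'\cdot(\beta-Bx^0).$$

Set $\tau=2C_1C_2\delta$, which we may assume is at most $1$. Choose $h$ with $|h|\le\tau$ and $h\cdot(p+B^\top\lambda')=-\tau|p+B^\top\lambda'|$, and put

$$x=x^0+h,\qquad \tilde\beta=\beta+Bh-\tau(\beta-Bx^0).$$

Then

$$Bx\le\tilde\beta,\qquad |\tilde\beta-\beta|\le C\delta,\qquad p\cdot h+\lambda'\cdot(\tilde\beta-\beta)=-\tau\mathcal R .$$

Apply Theorem 2.7 to $x$ and $y$, with right-hand sides $\tilde\beta$ and $\beta-r(y)$ and with both distributions equal to $\mu$. We get $|w|\le C\delta$, so all four points lie in $U$ for small $\delta$. We also get $Bx'\le\beta-r(y)$ and $By'\le\tilde\beta$. For $F=Z_\mu+\lambda'\cdot r$, (2.9) and (2.10) give

$$F(x)\ge F(x')+\big(F(y')-F(y)\big).$$

We estimate the three terms. By Lemma 5.2, $\nabla F$ is Lipschitz on $U$ uniformly in $\lambda'$. Since $F(x^0)=\varphi$ and $\nabla F(x^0)=p$,

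$$F(x)\le\varphi+p\cdot h+C\delta^2 .$$

By (5.4),

$$F(x')\ge Z_\mu(x')\ge\varphi+\lambda\cdot r(y).$$

By (5.5) at $y'$ and the definition of $\Delta_U$,

$$F(y')-F(y)\ge-\lambda'\cdot(\tilde\beta-\beta)-\lambda'\cdot r(y)-\delta|w| .$$

Combining these inequalities and using (5.7),

$$\tau\mathcal R\le(\lambda'-\lambda)\cdot r(y)+C\delta^2\le C_1C_2\delta\,\mathcal R+C\delta^2=\tfrac12\tau\mathcal R+C\delta^2 .$$

Hence $\mathcal R\le C\delta$, and so $|\lambda-\lambda'|\le C\delta$. Let $\delta$ decrease to $\Delta_U(\mu,\nu)$. □

When the constraints are not of finite type, (2.10) holds up to an error that quadratic growth can absorb. In the next theorem, the case $\varepsilon=0$ of the solution estimate is essentially Shapiro's bound [4]. The new part is the term $\varepsilon$. It matters when $\mu$ has atoms, since $\Delta_U$ then need not tend to zero under small displacements.

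**5.8 Theorem.** *Assume (a) and (b). Let $U\supset S(\mu)$ be bounded, open and convex. Suppose that the $g_i$, $i\in I$, have Lipschitz gradients on $U$, and that for some $\gamma>0$*

$$Z_\mu(x)\ge\varphi+\gamma\operatorname{dist}(x,S(\mu))^2\qquad\text{for all feasible }x\in U .$$

*Then there is $L$ with the following property. If $d_\infty(\mu,\nu')\le\varepsilon$ and $\Delta_U(\nu',\nu)\le\delta$ for some $\nu'$, with $\varepsilon+\delta$ sufficiently small, then $S(\nu)\neq\emptyset$ and*

$$\operatorname{dist}(y,S(\mu))\le L(\varepsilon+\delta)\qquad\text{for all }y\in S(\nu).$$

*In particular this distance is at most $L(1+K)\,d_P(\mu,\nu)$ when $d_P(\mu,\nu)$ is small. If also $Z_\mu$ has a Lipschitz gradient on $U$, the conclusion of Theorem 5.1(ii) holds.*

*Proof.* Since $\omega(\nu)\le C(\varepsilon+\delta)$, Lemma 5.2 applies. Let $x\in S(\mu)$ be nearest to $y$ and put $\sigma=|y-x|$. Then $\sigma$ is small and $|r(y)|\le C\sigma^2$.

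Apply Theorem 2.7 to $\mu$ and $\nu'$ with $\beta'=\beta-r(y)$. Then $|w|\le C(\varepsilon+\sigma^2)$ and $x',y'\in U$. Passing from $Z_{\nu'}$ to $Z_\nu$ replaces the right side of (5.6) by $\delta|y-x'|$. Since $\nabla r_i$ is Lipschitz and $r_i(x)=0$,

$$r_i(x')+r_i(y')\le r_i(y)+C|w|\,|y-x'| .$$

With $\tau=(\delta+|w|)(\sigma+|w|)$ we obtain

$$\big(Z_\mu(y')-\varphi\big)+\lambda'\cdot r(y')\le C\tau .$$

Both terms are nonnegative. Hence $Z_\mu(y')\le\varphi+C\tau$ and $g_i(y')\le r_i(y')\le C\tau$ for $i\in I$, while $Ay'\le b$.

Moving $y'$ a fraction $C\tau$ of the way to $\hat x$ gives a feasible point of $U$ with objective value at most $\varphi+C\tau$. Quadratic growth and $\tau\le1$ yield

$$\sigma\le|w|+C\sqrt\tau\le|w|+\tfrac12(\sigma+|w|)+C(\delta+|w|).$$

Thus $\sigma\le C(\delta+\varepsilon+\sigma^2)$, and the last term is absorbed because $\sigma$ is small. The bound in $d_P$ follows from Proposition 2.11(i).

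For the multipliers take $\nu'=\mu$, $\varepsilon=0$ and $\delta=\Delta_U(\mu,\nu)$, so that $\sigma\le C\delta$. The argument used for the $g_i$ shows that $\nabla Z_\mu(x)=p:=\nabla Z_\mu(x^0)$ and $p\cdot(x-x^0)=0$. Every subgradient of $Z_\nu$ at $y$ is within $\delta$ of $\nabla Z_\mu(y)$, hence within $C\delta$ of $p$. Also $|\nabla r_i(y)|\le C\delta$. Stationarity at $y$ therefore gives $|p+B^\top\lambda'|\le C\delta$. Complementarity at $y$ gives

$$\lambda'\cdot(\beta-Bx^0)=\lambda'\cdot r(y)+(p+B^\top\lambda')\cdot(y-x^0)-p\cdot(y-x)\le C\delta .$$

Now apply (5.7). □

*Remark.* Wang's hypotheses imply those of Theorem 5.8. His second order condition gives a unique solution with quadratic growth (see [17]). Independence of the active gradients gives a Slater point and unique multipliers for the inequalities, so strict complementarity gives (b).

## 6. EXAMPLES

**(1) A problem with no growth of finite order.** The recourse function of [1, Section 6] is $\Phi(t)=\max\{t_1+t_2,\,|t_1-t_2|\}$, with

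$$E=\{(1,0),\ (0,1),\ (1,-1)/\sqrt2\}.$$

Take $T$ to be the identity and impose box constraints. Formula (2.5) gives $\kappa_0=\sqrt{4+2\sqrt2}<2.62$. This constant serves in Theorems 3.1 and 4.1 for every cost vector and all distributions.

For instance, let $H$ be the union of the three lines $e^\perp$, and let $\mu$ have density proportional to $\exp(-|t|^2-1/\operatorname{dist}(t,H))$. Let $0$ be interior to the box, and choose $c$ with $\nabla Z_\mu(0)=0$. The density is positive almost everywhere and $E$ spans $R^2$, so $Z_\mu$ is strictly convex and $S(\mu)=\{0\}$. The argument of Proposition 2.11 gives $|\nabla Z_\mu(x)|\le Ce^{-1/|x|}$. Thus no growth condition of finite order holds, and the conditioning hypotheses of [1]–[4] fail.

**(2) Finite type cannot be omitted from Theorem 5.1(i).** Let $\xi$ be uniform on $[\varepsilon-1,\varepsilon+1]$. Minimize $x_3+\mathbb E|\xi-x_1|$ subject to

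$$N-1-x_2+x_2^4-x_3\le0,\qquad N=\sqrt{x_1^2+(1+x_2)^2}.$$

The constraint is convex, and analytic near $0$. For $\varepsilon=0$ the unique solution is $0$ and the unique multiplier is $1$. All of Wang's hypotheses hold except the second order condition. For small $\varepsilon>0$, stationarity reads

$$x_1-\varepsilon+x_1/N=0,\qquad 4x_2^3=1-(1+x_2)/N .$$

Hence $x_1\sim\varepsilon/2$ and $x_2\sim(\varepsilon^2/32)^{1/3}$, although $d_\infty=\varepsilon$.

**(3) Hypothesis (b) cannot be omitted from either part of Theorem 5.1.** Minimize $\mathbb E|\xi_1-x_1|+\mathbb E|\xi_2-x_2|$ subject to $x_1^2+x_2^2\le1$. Let $\xi_1$ be uniform on $[0,2]$ and $\xi_2$ uniform on $[-3,-2]\cup[2,3]$. The unique solution is $(1,0)$, with multiplier $0$.

Shifting $\xi_1$ by $-\varepsilon$ turns the solution set into the chord $x_1=1-\varepsilon$, at Hausdorff distance $\sqrt{2\varepsilon}$.

Moving mass $\delta/2$ of $\xi_2$ from the left interval to the right one adds $-\delta x_2$ to the objective near the disk, up to a constant. The Kuhn–Tucker equations on the circle become $1-x_1=2ux_1$ and $\delta=2ux_2$. They give $u\sim(2\delta)^{2/3}/4$, although $\Delta_U=\delta$.

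**(4) The two distances cannot be interchanged.** Minimize $\mathbb E|\xi-x|$ on $R$, with $\xi$ uniform on $[-3,-2]\cup[2,3]$. The solution set is $[-2,2]$. An arbitrarily small reweighting of the two intervals collapses it to a point. So Theorem 3.1 fails for $\Delta$, for $d_P$, and for every Wasserstein distance of finite order.

Conversely, impose $x\ge0$ and let $\xi$ be the constant $\varepsilon$ or $-\varepsilon$. The multipliers are $0$ and $1$ respectively, so the first estimate of Theorem 4.1 fails for $d_\infty$.

**(5) Convexity of the recourse function is not enough.** Replace $\Phi$ by the Euclidean norm on $R^2$, whose medians are well known to be unstable. Take $c=0$, $T$ the identity, and no constraints. For the uniform distribution on the four points $(-1,\pm\varepsilon)$, $(1,\pm2\varepsilon)$, the solution is the crossing point of the diagonals, $(-1/3,0)$. For the mirror image it is $(1/3,0)$, although $d_\infty\le\varepsilon$.

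## REFERENCES

[1] Wang, J. 1982. Distribution sensitivity analysis for stochastic programs with recourse. IIASA Working Paper WP-82-133.

[2] Römisch, W. and R. Schultz. 1996. Lipschitz stability for stochastic programs with complete recourse. SIAM J. Optimization 6, 531–547.

[3] Römisch, W. and R. Schultz. 1993. Stability of solutions for stochastic programs with complete recourse. Mathematics of Operations Research 18, 590–609.

[4] Shapiro, A. 1994. Quantitative stability in stochastic programming. Mathematical Programming 67, 99–108.

[5] Liu, Y., W. Römisch and H. Xu. 2014. Quantitative stability analysis of stochastic generalized equations. SIAM J. Optimization 24, 467–497.

[6] Römisch, W. and R. Wets. 2007. Stability of ε-approximate solutions to convex stochastic programs. SIAM J. Optimization 18, 961–979.

[7] Le, T. 2026. Graphical stability of set-valued integrals under measure perturbations. arXiv:2607.19035.

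[8] Mangasarian, O.L. and T.-H. Shiau. 1987. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. SIAM J. Control and Optimization 25, 583–595.

[9] Cslovjecsek, J., F. Eisenbrand, M. Pilipczuk, M. Venzin and R. Weismantel. 2020. Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. arXiv:2012.11742.

[10] Granot, F. and A.F. Veinott. 1985. Substitutes, complements and ripples in network flows. Mathematics of Operations Research 10, 471–497.

[11] Cook, W., A.M.H. Gerards, A. Schrijver and É. Tardos. 1986. Sensitivity theorems in integer linear programming. Mathematical Programming 34, 251–264.

[12] Hochbaum, D.S. and J.G. Shanthikumar. 1990. Convex separable optimization is not much harder than linear optimization. J. ACM 37, 843–862.

[13] Motzkin, T.S. and W. Wasow. 1952. On the approximation of linear elliptic differential equations by difference equations with positive coefficients. J. Mathematics and Physics 31, 253–259.

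[14] Strassen, V. 1965. The existence of probability measures with given marginals. Annals of Mathematical Statistics 36, 423–439.

[15] Rockafellar, R.T. 1970. Convex Analysis. Princeton University Press, Princeton.

[16] Hoffman, A.J. 1952. On approximate solutions of systems of linear inequalities. J. Research of the National Bureau of Standards 49, 263–265.

[17] Klatte, D. and K. Tammer. 1988. On second-order sufficient optimality conditions for $C^{1,1}$-optimization problems. Optimization 19, 169–179.
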